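# Learning ReLU Networks with Biases is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a ReLU network from Gaussian examples is a basic problem in learning theory. For networks of arbitrary depth, the known worst-case guarantees with a fixed polynomial dependence on the dimension require all biases to be zero. They rely on positive homogeneity, and their cost is exponential in the inverse accuracy.

In this paper, we remove the restriction on the biases. We show that a $\Lambda$-Lipschitz network on $\mathbb R^d$ with $S$ neurons, of any depth and with arbitrary weights and biases, can be learned to $L_2$ error $\varepsilon$ from $Kd$ samples in time $Kd^2\log(2d)$. Here $K=(2\Lambda/\varepsilon)^{g(S)}$ and $g(S)=2^{O(S^3)}$, so at every fixed size the cost is also polynomial in $1/\varepsilon$. We complement this with statistical query lower bounds. In that model, the exponent of $1/\varepsilon$ must grow with $S$ even for one hidden layer, and a bound of the above form needs $g(S)=2^{\Omega(S)}$.

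## 1 Introduction

Consider independent examples $(x_i,y_i)$ with $x_i\sim\mathcal N(0,I_d)$ and $y_i=f(x_i)$, where $f$ is an unknown ReLU network with $S$ neurons. We want a predictor $\hat f$ with $\mathbb E(\hat f(x)-f(x))^2\le\varepsilon^2$. The network depends on at most $S$ directions of the input, and the difficulty lies in finding them. The problem is called *fixed-parameter tractable* if it can be solved in time $F\cdot d^C$, where $C$ is a universal constant and $F$ depends only on the size, the Lipschitz constant and the accuracy.

Chen, Klivans and Meka (2021) proved fixed-parameter tractability for networks without biases. Such a network is positively homogeneous, so a large label forces a large projection of $x$ on the relevant directions. A network with biases may be bounded, or supported on a few thin slabs, and this reasoning breaks down. To our knowledge, fixed-parameter tractability with biases has remained open.

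The obstacle can be seen in one formula. Think of a network on $\mathbb R^r$ as a list of affine functions $\langle\theta_A,z\rangle+c_A$, each of which labels the Gaussian points in its own cell. Let $Z_A(y)$ be the contribution of a non-constant piece $A$ to the density of the label. For a Lipschitz function $\psi$, Gaussian integration by parts gives

$$\mathbb E\big[\psi(f(z))(\|z\|^2-r)\big]=\int\psi'(y)G(y)\,dy,\qquad G(y)=\sum_A(y-c_A)Z_A(y).\tag{1}$$

The left side is the signal available to a spectral method. Without biases every $c_A$ is zero, and all terms of $G(y)$ have the same sign. With biases they can cancel, and we will see that the cancellation can have arbitrarily high order.

In this paper, we show that the size of the network limits this cancellation. The signal is always at least a fixed power of the variance of $f$, with an exponent that depends only on $S$.

### 1.1 Setup and Geometric Parameters

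A *network with $S$ neurons* is a function

$$f(x)=b_0+\sum_{i=1}^Sw_{0i}u_i(x),\qquad u_i(x)=\Big(\langle w_i,x\rangle+\sum_{j<i}w_{ij}u_j(x)+b_i\Big)_+ .$$

This covers every feedforward architecture, including skip connections. The *relevant subspace* is $V=\mathrm{span}(w_1,\dots,w_S)$.

The only geometric parameter we use is a bound $\Lambda$ on the Lipschitz constant of $f$. Individual weights may be arbitrarily large, and we assume no separation, condition number or minimum cell probability. We allow labels $y=f(x)+\zeta$, where $\zeta$ is small in mean square and may depend on $x$ in any way. Running time counts real arithmetic operations, including rounding.

### 1.2 Summary of Contributions

Our main result is an algorithm that uses $Kd$ samples and $Kd^2\log(2d)$ time, with $K=(2\Lambda/\varepsilon)^{2^{O(S^3)}}$ (Theorem 2.1). At fixed $S$, this also improves the published bounds for deep bias-free networks from exponential to polynomial in $\Lambda/\varepsilon$.

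The main technical step is a lower bound on (1) that is uniform over all networks of a given size (Theorem 2.2). The Gaussian masses of the faces of the cells solve a linear system of differential equations in $y$. We show that $G\equiv0$ forces $\sum_AZ_A\equiv0$ for *every* solution of this system. Since the statement covers all solutions, the Gaussian integrals can be treated as free variables. What remains is an algebraic statement about the weights, which can be made quantitative.

We then show that statistical query algorithms cannot achieve a bound of the form $F(S)\,\mathrm{poly}(d,1/\varepsilon)$ (Theorem 3.1).

### 1.3 Related works

For deep bias-free networks, Chen, Klivans and Meka (2021) obtain a fixed polynomial in $d$ times a factor exponential in the other parameters. Diakonikolas, Iakovidis, Kane and Ren (2025) extend this to Lipschitz positively homogeneous multi-index models. Their bound depends on $\dim V$ rather than on $S$, and is still exponential in $1/\varepsilon$. Our algorithm follows the iterative subspace scheme of these papers, which descends from inverse regression and principal Hessian directions (Li, 1992). The new part is the guarantee.

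The closest work is by Damian, Lee and Bruna (2025). They show that piecewise linear link functions, including ReLU networks with biases, have generative leap exponent at most two. Hence $O(d)$ samples recover the subspace for each fixed link as $d\to\infty$. The qualitative fact that moments of order at most two are informative is therefore theirs. However, their constants depend on the link and are not bounded in terms of $S$, $\Lambda$ and $\varepsilon$. We supply such a bound, with a polynomial rate.

For one hidden layer, Awasthi, Tang and Vijayaraghavan (2021) handle biases under non-degeneracy assumptions. Without biases or such assumptions, Chen et al. (2023) and Diakonikolas and Kane (2024) obtain running times whose exponent of $d$ grows with the width. Positive combinations of ReLUs were recently learned in fully polynomial time (Diakonikolas et al., 2026; Zheng, 2026). With exact labels, one can also find the affine pieces by fitting a polynomial that vanishes on the data (Vidal, Ma and Sastry, 2005). The exponent of $d$ then grows with the number of pieces.

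Our proof uses several classical tools. Formulas for restricted Gaussians in terms of face integrals go back to Tallis (1961), and Koyama and Takemura (2015) use the resulting differential equations for computation. Belkin and Sinha (2010) used real algebraic geometry to turn identifiability into polynomial bounds. Our lower bounds follow the moment-matching method of Diakonikolas, Kane and Stewart (2017).

### 1.4 Organization

Section 2 gives the algorithm and its guarantees, and Section 3 gives the lower bounds. Section 4 outlines the proofs, and Section 5 lists open problems. Complete proofs are in Appendices A, B and C.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi$ for the standard normal density. The letters $C$ and $c$ stand for positive universal constants that may change between occurrences. For $a\le b$, the *ramp* is $\psi_{a,b}(y)=(y-a)_+-(y-b)_+$.

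## 2 Learning Networks with Biases

### 2.1 The Algorithm

After dividing the labels by $\Lambda$, we may take $\Lambda=1$. For a large constant $C$, set

$$\sigma=(\varepsilon/2)^{2^{CS^3}},\quad\delta=\frac{\sigma}{12S},\quad\tau=\delta^{CS},\quad\nu=\Big(\frac{\tau}{100}\Big)^{S+2},\quad n=\lceil Cd/\nu^3\rceil .$$

For $0\le j\le S$, let $\mathcal T_j$ be the family of test functions on $\mathbb R^j\times\mathbb R$ of the form

$$T(w,y)=(\delta-\|w-w_0\|)_+\,\psi_{a,b}(y),$$

where $w_0\in(\delta/S)\mathbb Z^j$, $a,b\in\delta\mathbb Z$, $0\le b-a\le2$, and $\|w_0\|,|a|,|b|\le1/\delta$. There are at most $1/\tau$ of them. Each is bounded by $1$, and is $2$-Lipschitz in $w$ and $1$-Lipschitz in $y$.

**Algorithm 1: Subspace search with ramp tests**

1. **Initialization.** Draw one label and subtract it from all later labels. Let $\hat U$ be the matrix with no columns.
2. For $j=0,\dots,S$:
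   - **Moments.** Draw $n$ fresh samples and put $\hat\Pi=I-\hat U\hat U^\top$. For $T\in\mathcal T_j$, define
   $$\hat M_T=\hat\Pi\Big[\frac1n\sum_{i}T(\hat U^\top x_i,y_i)(x_ix_i^\top-I)\Big]\hat\Pi .$$
   - **New direction.** Run $\lceil\log_2(\sqrt d/\nu)\rceil$ steps of the power method on each $\hat M_T$ from a random unit vector, obtaining a unit vector $v_T$. If some $T$ has $\|\hat M_Tv_T\|\ge\tau/4$, append $\hat M_Tv_T/\|\hat M_Tv_T\|$ to $\hat U$ for one such $T$. Otherwise leave the loop.
3. **Output.** Partition the range of $\hat U^\top$ into cubes of side $\varepsilon/S$, and draw $n$ fresh samples. Let $\hat f(x)$ be the label of the first sample whose projection lies in the cube of $\hat U^\top x$, or $0$ if there is none. Add back the label from step 1.

### 2.2 Theoretical Guarantees

**Theorem 2.1 (Learning).** *There is a function $g(S)=2^{O(S^3)}$ with the following property. Let $0<\varepsilon\le\Lambda$ and $K=(2\Lambda/\varepsilon)^{g(S)}$. Let $f$ be a $\Lambda$-Lipschitz network with $S$ neurons, let $x\sim\mathcal N(0,I_d)$, and let $y=f(x)+\zeta$ with $\mathbb E\zeta^2\le(\Lambda/K)^2$. Then Algorithm 1, run with accuracy $c\varepsilon/\Lambda$, uses at most $Kd$ samples and $Kd^2\log(2d)$ operations. With probability at least $0.9$, its output satisfies*

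$$\mathbb E_x(\hat f(x)-f(x))^2\le\varepsilon^2 .$$

The proof is in Appendix A. It rests on the following structural result, proved in Appendix B.

**Theorem 2.2 (Second-moment signal).** *Let $0<\varepsilon\le1$, $r\le S$ and $z\sim\mathcal N(0,I_r)$. Let $f$ be a $1$-Lipschitz network on $\mathbb R^r$ with $S$ neurons and $\operatorname{Var}f(z)\ge\varepsilon^2$. Then there are $a<b\le a+1$ such that*

$$\big|\mathbb E\big[\psi_{a,b}(f(z))(\|z\|^2-r)\big]\big|\ge(\varepsilon/2)^{2^{CS^3}} .$$

**Remark 2.3 (Dependence on $d$).** The sample size is linear in $d$, which is necessary even for linear functions. For fixed $S$ and $\Lambda/\varepsilon$, the running time is nearly linear in the size of the sample.

**Remark 2.4 (Piecewise affine regression).** A continuous function with $k$ affine pieces is a maximum of minima of these pieces (Ovchinnikov, 2002). It is therefore a network with $O(k2^k)$ neurons, and Theorem 2.1 applies. No convexity is needed.

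**Remark 2.5 (The hypothesis).** The learner is improper. It outputs a table of size at most $K$ over at most $S$ linear features.

## 3 Statistical Query Lower Bounds

### 3.1 The Model

A statistical query (SQ) learner (Kearns, 1998) adaptively chooses $q$ functions $F:\mathbb R^d\times\mathbb R\to[-1,1]$. For each one, it receives $\mathbb EF(x,f(x))$ up to an adversarial error $\gamma$. It must reach $L_2$ error $\varepsilon$ with probability at least $2/3$. We measure its cost by $q/\gamma^2$.

### 3.2 Theoretical Guarantees

**Theorem 3.1 (Lower bounds).** *Consider $1$-Lipschitz networks with noiseless labels.*

*(a) For every integer $k\ge1$ there is $S\le(2k)^C$ such that, for all sufficiently small $\varepsilon$ and all $d\ge1/\varepsilon$, learning one-hidden-layer networks with $S$ neurons requires $q/\gamma^2\ge\varepsilon^{-k}$.*

*(b) For all sufficiently small $\varepsilon$ and all $d\ge1/\varepsilon^2$, learning networks with $\lceil C\log(1/\varepsilon)\rceil$ neurons requires $q/\gamma^2\ge\exp(c/\varepsilon^2)$.*

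The proof is in Appendix C. Part (b) is a version of the known hardness of periodic functions (Song et al., 2017; Shamir, 2018), applied to the sawtooth network of Telgarsky (2016). We include it to calibrate the exponent.

**Discussion and comparison of the bounds.** Part (a) rules out SQ cost $F(S)(d/\varepsilon)^C$ for every function $F$. So in this model the exponent of $d$ and the exponent of $1/\varepsilon$ cannot both be independent of $S$. Part (b) shows that SQ cost $d^C(2/\varepsilon)^{g(S)}$ needs $g(S)=2^{\Omega(S)}$. Both statements concern SQ algorithms only.

## 4 Proof Sketches

### 4.1 The signal (Theorem 2.2)

We slice each cell at label $y$ and record the Gaussian mass of each face of the slice. These masses solve a triangular system with at most $4^S$ equations. Nearly parallel hyperplanes make some coefficients huge, but at a well-chosen level the corresponding faces are far from the origin and can be dropped.

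Solutions of the remaining system are built from iterated integrals of Gaussians. Since a Gaussian has no elementary antiderivative, pieces with different means or variances cannot cancel in $G$. A Wronskian argument reduces the condition $G\equiv0$ to the vanishing of $2^{O(S)}$ derivatives. The masses enter linearly, so one determinant eliminates them. Quantifier elimination over the $O(S^2)$ weights then gives the bound.

### 4.2 The algorithm (Theorem 2.1)

Fixing the coordinates already found leaves a network with $S$ neurons and new biases. Unless its variance is typically small, Theorem 2.2 applies to it, and some test function exposes a new direction of $V$. This happens at most $S$ times.

### 4.3 The lower bounds (Theorem 3.1)

We place identical tents along one hidden direction. Their centers are chosen so that the first several derivatives of $\varphi$ sum to zero over them. Given the label, the hidden coordinate then has nearly Gaussian low-order moments.

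## 5 Conclusion and Open Problems

We have shown that Gaussian learning of ReLU networks remains fixed-parameter tractable with biases, at a cost polynomial in the accuracy. Several questions remain. For SQ algorithms, can the gap between the exponents $2^{\Omega(S)}$ and $2^{O(S^3)}$ be closed? Is the exponent polynomial in $S$ for one hidden layer? Does the polynomial dependence on $1/\varepsilon$ survive independent label noise of constant variance? Can an algorithm outside the SQ model beat Theorem 3.1(a) by using exact labels?

## Appendix A. Proof of Theorem 2.1

Take $\Lambda=1$, $\varepsilon\le1/2$ and $\mathbb E\zeta^2\le\nu^2$. We prove that the squared error is $O(\varepsilon^2)$, and the theorem follows by rescaling $\varepsilon$.

The Gaussian Poincaré inequality gives $\operatorname{Var}f\le1$. So the first label is within $20$ of $\mathbb Ef$ with probability at least $0.99$. We condition on such a label and absorb it into $b_0$, so that $|\mathbb Ef|\le20$.

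For a matrix $U$ with $j$ orthonormal columns in $V$, put $\Pi=I-UU^\top$, $V'=\Pi V$, and

$$M_T=\Pi\,\mathbb E\big[T(U^\top x,f(x))(xx^\top-I)\big]\,\Pi .$$

The component of $x$ in $V^\perp$ is independent of its component in $V$. Hence the range of $M_T$ lies in $V'$.

We show by induction that, at the start of round $j$, there is such a $U$ with

$$\|\hat U-U\|_F\le e_j:=(100/\tau)^j\nu .$$

This is trivial for $j=0$. In round $j$, the error in $\hat M_T$ has three sources.

- *Sampling.* For a unit vector $v$, the variable $T\cdot(\langle v,x\rangle^2-1)$ is subexponential with a universal constant. We apply Bernstein's inequality on a $1/4$-net of the sphere. With probability at least $1-2|\mathcal T_j|9^de^{-cn\nu^2}\ge1-\nu$, every empirical matrix is within $\nu$ of its mean.
- *The arguments of $T$.* Replacing $(\hat U^\top x,y)$ by $(U^\top x,f(x))$ changes $T$ by at most $2e_j+\nu$ in $L_2$. By Cauchy–Schwarz, the mean changes by at most $\sqrt2(2e_j+\nu)$ in operator norm.
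- *The projection.* We have $\|\hat\Pi-\Pi\|\le2e_j$, and the unprojected mean has norm at most $\sqrt2$.

Adding these gives

$$\|\hat M_T-M_T\|\le9e_j+3\nu\le12e_j\le\tau/8 .$$

Suppose the algorithm appends a vector $\hat v$. It lies in the range of $\hat\Pi$, so the columns of $\hat U$ stay orthonormal. Since $M_Tv_T\in V'$, the distance from $\hat v$ to $V'$ is at most $48e_j/\tau\le1/2$. So $V'$ contains a unit vector within $96e_j/\tau$ of $\hat v$. Appending it to $U$ completes the induction. In particular, the algorithm leaves the loop no later than round $\dim V$.

Suppose next that $\|M_T\|\ge\tau$ for some $T$, so that $\|\hat M_T\|\ge\tau/2$. With probability at least $1-\nu$, the starting vector $v_0$ has correlation at least $\nu/\sqrt d$ in absolute value with a top singular vector. The ratios $\|\hat M_T^{i+1}v_0\|/\|\hat M_T^iv_0\|$ are nondecreasing in $i$, so the power method gives $\|\hat M_Tv_T\|\ge\|\hat M_T\|/2\ge\tau/4$. The algorithm then continues.

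At termination we therefore have $\|M_T\|<\tau$ for all $T$. Lemma A.1 gives $\mathbb E\operatorname{Var}(f\mid U^\top x)\le2\varepsilon^2$. The function $\bar f(w)=\mathbb E[f\mid U^\top x=w]$ is $1$-Lipschitz, so

$$\|f(x)-\bar f(\hat U^\top x)\|_{L_2}\le\sqrt2\,\varepsilon+e_S\le2\varepsilon .$$

By Lemma A.2 and Markov's inequality, the squared error is $O(\varepsilon^2)$ with probability at least $0.99$. The total failure probability is at most $0.02+2(S+1)\nu\le0.1$.

The algorithm draws at most $(S+2)n+1$ samples. The matrices $\hat M_T$ are never formed, and one product with $\hat M_T$ costs $O(nd)$ operations. Since $1/\nu=(2/\varepsilon)^{2^{O(S^3)}}$, the stated bounds follow. ∎

### A.1 Auxiliary Lemmas

**Lemma A.1.** *If $\mathbb E\operatorname{Var}(f\mid U^\top x)>2\varepsilon^2$, then $\|M_T\|\ge\tau$ for some $T\in\mathcal T_j$.*

*Proof.* Let $r=\dim V'$, and let $f_w(z)=f(Uw+z)$ for $z\in V'$. This is a $1$-Lipschitz network with $S$ neurons, so $\operatorname{Var}f_w\le1$. Hence $\operatorname{Var}f_w\ge\varepsilon^2$ with probability more than $\varepsilon^2$ over $w\sim\mathcal N(0,I_j)$. By Gaussian concentration, this holds at some $w_*$ with $\|w_*\|\le\sqrt S+2\sqrt{\log(1/\varepsilon)}$.

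Put $\Theta(w,a,b)=\mathbb E[\psi_{a,b}(f_w(z))(\|z\|^2-r)]$. Theorem 2.2 gives $a<b\le a+1$ with $|\Theta(w_*,a,b)|\ge\sigma$.

If $[a,b]$ is at distance $D>0$ from $\mathbb Ef_{w_*}$, the Cauchy–Schwarz and Chebyshev inequalities give $|\Theta(w_*,a,b)|\le\sqrt{2S}/D$. So $D\le\sqrt{2S}/\sigma$. Also $|\mathbb Ef_{w_*}|\le20+\sqrt S+\|w_*\|$. Thus $w_*,a,b$ are each within $\delta$ of the parameters $w_0,a',b'$ of some $T\in\mathcal T_j$.

The function $\Theta$ is $\sqrt{2S}$-Lipschitz in each argument, and $4\delta\sqrt{2S}\le\sigma/2$. So on the ball $\|w-w_0\|\le\delta$, the value $\Theta(w,a',b')$ has constant sign and magnitude at least $\sigma/2$. Integrating over a cube of side $\delta/S$ centered at $w_0$, we get

$$|\operatorname{tr}M_T|\ge\frac\sigma2\cdot\frac\delta2\Big(\frac{\delta}{S\sqrt{2\pi}}\Big)^je^{-(\|w_*\|+2)^2/2}\ge S\tau .$$

Since $M_T$ has rank at most $S$, the lemma follows. ∎

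**Lemma A.2.** *Suppose $\bar f$ is $1$-Lipschitz and $\|f(x)-\bar f(\hat U^\top x)\|_{L_2}\le2\varepsilon$. Then the squared error of step 3, averaged over its samples, is $O(\varepsilon^2)$.*

*Proof.* Given that a cube is occupied, its first sample is a draw from the data distribution conditioned on that cube. Let $(x',y')$ be such a draw from the cube of $x$. Marginally it has the data distribution, and the cube has diameter at most $\varepsilon$. Hence $\|y'-f(x)\|_{L_2}\le\nu+2\varepsilon+\varepsilon+2\varepsilon$, and occupied cubes contribute at most $36\varepsilon^2$.

We have $\|\hat U^\top x\|\le\sqrt S/\varepsilon^2$ except with probability $\varepsilon^4$. At most $\varepsilon^4n$ cubes meet this ball. A cube of mass $p$ contains $x$ and is unoccupied with probability $p(1-p)^n\le1/n$. So the cube of $x$ is unoccupied with probability at most $2\varepsilon^4$. Gaussian concentration gives $\mathbb Ef^4=O(1)$, and Cauchy–Schwarz bounds this contribution by $O(\varepsilon^2)$. The same argument shows that only the cubes meeting the ball need to be stored. ∎

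## Appendix B. Proof of Theorem 2.2

Throughout, we set

$$N=4^S,\qquad L=2N^2,\qquad\kappa=\varepsilon^22^{-S}/8,\qquad\rho=\kappa^2/(8N).$$

**Step 1: Cells.** For $A\subseteq\{1,\dots,S\}$, replace the ReLUs in $A$ by the identity and the others by zero. The pre-activations become affine functions $\ell_{A,i}$, and the output becomes $\ell_A(z)=\langle\theta_A,z\rangle+c_A$. The cells

$$C_A=\{z:\ \ell_{A,i}(z)>0\text{ exactly when }i\in A\}$$

partition $\mathbb R^r$, and $f=\ell_A$ on $C_A$. We keep only the patterns with $\Pr(C_A)>0$ and $\theta_A\ne0$. These satisfy $\|\theta_A\|\le1$.

Let $K_A$ be the set of $i$ for which $\ell_{A,i}$ is not constant. The other constraints of $C_A$ hold everywhere. To avoid degenerate faces, fix a small $\eta>0$ and independent standard normals $\xi_i$, and define

$$X_0=\ell_A(z),\qquad X_i=\pm\ell_{A,i}(z)+\eta\xi_i\quad(i\in K_A),$$

with the plus sign when $i\in A$. This Gaussian vector is nondegenerate. Let $\mathbf 1_A^\eta$ indicate that $X_i>0$ for all $i\in K_A$. As $\eta\to0$, it converges almost surely to $\mathbf 1_{C_A}$.

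Let $Z_A(y)$ be the density of $X_0$ at $y$ times $\mathbb E[\mathbf 1_A^\eta\mid X_0=y]$, and put $G=\sum_A(y-c_A)Z_A$. For Lipschitz $F$ we have $\mathbb E[F(z)(\|z\|^2-r)]=\mathbb E\langle z,\nabla F(z)\rangle$. Applying this to $\psi_{a,b}\circ f$ gives

$$\Big|\mathbb E\big[\psi_{a,b}(f)(\|z\|^2-r)\big]-\int_a^bG\Big|\le\sum_A\mathbb E\big[|\langle\theta_A,z\rangle|\,|\mathbf 1_A^\eta-\mathbf 1_{C_A}|\big].$$

The right side does not depend on $a,b$ and tends to zero with $\eta$. It therefore suffices to find, for every small $\eta$, an interval of length at most one on which $|\int G|\ge(\varepsilon/2)^{2^{O(S^3)}}$.

**Step 2: The differential equations.** A *face* is a pair $\alpha=(A,J)$ with $J\subseteq K_A$. There are at most $N$ faces. We call $(A,\emptyset)$ a *root* and denote it by $A$. We write $\alpha\to\beta$ if $\beta=(A,J\cup\{i\})$ for some $i\notin J$.

Let $\mu_\alpha$ and $\Sigma_\alpha$ be the mean and covariance of $(X_0,X_J)$, and let $D_\alpha=\det\Sigma_\alpha$. Define

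$$q_\alpha(y)=\big((y,0)-\mu_\alpha\big)^\top\Sigma_\alpha^{-1}\big((y,0)-\mu_\alpha\big),$$

$$P_\alpha(y)=\Pr\big(X_i>0\text{ for all }i\in K_A\setminus J\ \big|\ X_0=y,\ X_J=0\big),$$

$$Y_\alpha=(2\pi)^{-(|J|+1)/2}e^{-q_\alpha/2}P_\alpha,\qquad Z_\alpha=Y_\alpha/\sqrt{D_\alpha}.$$

For a root, this agrees with the earlier $Z_A$.

Given $X_0=y$ and $X_J=0$, the remaining coordinates are Gaussian. Their means are affine in $y$ and their covariance does not depend on $y$. For $\beta=(A,J\cup\{i\})$, let $s_{\alpha\beta}(y)$ be the conditional mean of $X_i$ divided by its conditional standard deviation $\sqrt{D_\beta/D_\alpha}$. Put $h_A(y)=(y-c_A)/\|\theta_A\|$. Then

$$q_A=h_A^2,\qquad q_\beta=q_\alpha+s_{\alpha\beta}^2 .\tag{2}$$

The derivative of $P_\alpha$ with respect to the conditional mean of $X_i$ is the conditional density of $X_i$ at zero times $P_\beta$. So $P_\alpha'=\sum_{\alpha\to\beta}s_{\alpha\beta}'\,\varphi(s_{\alpha\beta})P_\beta$, which gives

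$$Y_\alpha'=-\tfrac12q_\alpha'\,Y_\alpha+\sum_{\beta:\,\alpha\to\beta}s_{\alpha\beta}'\,Y_\beta .\tag{3}$$

In these variables, the function $G$ and the total density $p=\sum_AZ_A$ are

$$G=\sum_Ah_AY_A,\qquad p=\sum_Ah_A'\,Y_A .\tag{4}$$

Write $q_\alpha(y)=k_\alpha^2(y-m_\alpha)^2+\min q_\alpha$ with $k_\alpha\ge0$. By (2), we have $k_\alpha\ge1$ and $|s_{\alpha\beta}'|\le k_\beta$.

**Step 3: Choosing a level.** The Poincaré inequality gives $\varepsilon^2\le\sum_A\|\theta_A\|^2\Pr(C_A)$. So some pattern $B$ has $\|\theta_B\|^2\ge8\kappa$ and $\Pr(C_B)\ge8\kappa$. For small $\eta$ we have $\int Z_B\ge4\kappa$.

By Chebyshev's inequality, the region $|y-c_B|>1/\kappa$ contributes at most $\kappa$ to this integral. The remaining points with $Z_B<\kappa^2$ contribute at most $2\kappa$. Since $Z_B\le1/\kappa$, the set

$$\{y:\ |y-c_B|\le1/\kappa,\ Z_B(y)\ge\kappa^2\}$$

has length at least $\kappa^2>4\rho N$. It thus contains a point at distance at least $2\rho$ from every $m_\alpha$. After shifting the output bias, we may assume that this point is $0$. For every face, we then have

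$$k_\alpha\le\frac{\sqrt{q_\alpha(0)}}{2\rho},\qquad q_\alpha(y)\ge\frac{q_\alpha(0)}4\quad\text{for }|y|\le\rho .\tag{5}$$

**Step 4: Dropping far faces.** Let $R\ge1/\rho$ be an integer, to be fixed in Step 5. Call a face *near* if $q_\alpha(0)\le R^2$, and *far* otherwise. By (2), the set $\mathcal F$ of near faces is closed under deleting elements of $J$. Near faces have $k_\alpha\le R^2$. The root $B$ is near, because $q_B(0)\le\kappa^{-3}$.

Let $|y|\le\rho$. By (5), a far face $\beta$ with $\alpha\to\beta$ and a far root $A$ satisfy

$$|s_{\alpha\beta}'|\,Y_\beta\le\tfrac R2\sqrt{q_\beta(0)}\,e^{-q_\beta(0)/8}\le Re^{-R^2/16},\qquad|h_A|\,Y_A\le e^{-q_A/4}\le e^{-R^2/16}.$$

Let $\tilde Y$ solve (3) with all far faces deleted, starting from $\tilde Y_\alpha(0)=Y_\alpha(0)$ for $\alpha\in\mathcal F$. Define $\tilde G$ and $\tilde p$ by (4), summing over near roots. For complex $|y|\le1$, the matrix of this system has absolute row sums at most $R^5$. Gronwall's inequality gives two bounds on the range $|y|\le R^{-5}$:

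- $\|\tilde Y\|_\infty\le e$ for complex $y$;
- $|\tilde Y_\alpha-Y_\alpha|\le e^{-R^2/16}$ for real $y$ and $\alpha\in\mathcal F$.

On the same range, near roots have $|h_A|\le R+1$. Since $N\le R/8$, we get $|\tilde G|\le R^2$ on the complex disc. With Cauchy's estimate, it follows that for $0\le y\le R^{-6}$ and $l\le L+1$,

$$|G(y)-\tilde G(y)|\le R^2e^{-R^2/16},\qquad|\tilde G^{(l)}(y)|\le R^{8l+2}.\tag{6}$$

**Step 5: Finding the interval.** All $Z_A$ are nonnegative, so $\tilde p(0)\ge Z_B(0)\ge\kappa^2$. Also $R^{-2}\|\tilde Y(0)\|^2\le\rho^2N\le\kappa^4/2$. Lemma B.3 therefore gives $l\le L$ with

$$|\tilde G^{(l)}(0)|\ge R^{-\Gamma_1},\qquad\Gamma_1=2^{O(S^3)} .$$

Put $u=R^{-\Gamma_1-8L-13}$. By (6), we have $|\tilde G^{(l)}|\ge R^{-\Gamma_1}/2$ on $[0,(L+1)u]$. The mean value theorem for finite differences gives a point $\xi$ of this interval with

$$\sum_{i=0}^l(-1)^{l-i}\binom li\int_{iu}^{(i+1)u}\tilde G=u^{l+1}\tilde G^{(l)}(\xi).$$

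Hence one of these integrals has magnitude at least $R^{-\Gamma_2}$, where $\Gamma_2=2^{O(S^3)}$ depends only on $S$.

Now take $R=\lceil\max(1/\rho,100\Gamma_2)\rceil$. Then $R^2e^{-R^2/16}\le R^{-\Gamma_2}/2$. By (6), the integral of $G$ over the same interval has magnitude at least $R^{-\Gamma_2}/2\ge(\varepsilon/2)^{2^{O(S^3)}}$. This bound does not depend on $\eta$. ∎

### B.1 Auxiliary Lemmas

In these lemmas, $\mathcal F$ is a set of at most $N$ faces that is closed under deleting elements of $J$. A *system on $\mathcal F$* consists of real affine functions $h_A$ and $s_{\alpha\beta}$ and quadratics $q_\alpha$, indexed within $\mathcal F$, that satisfy (2) and $h_A'>0$. It need not come from a network. A *solution* is any real solution of (3) on $\mathcal F$, and $G$ and $p$ are defined by (4).

**Lemma B.1 (No exact cancellation).** *For every solution of every system, $G\equiv0$ implies $p\equiv0$.*

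*Proof.* Let $\mathcal R$ be the ring of finite sums $\sum_Qr_Q(y)e^{Q(y)}$. Here each $r_Q$ is a real polynomial, and $Q$ ranges over real polynomials of degree at most two with $Q(0)=0$. Comparing growth at $+\infty$ shows that this representation is unique. Let $\mathbb K$ be the fraction field of $\mathcal R$, viewed inside the meromorphic functions. Call $e^Q$ a *letter* if the coefficient of $y^2$ in $Q$ is negative.

*A nontrivial real combination of letters has no antiderivative in $\mathbb K$.* Order the exponents $Q$ lexicographically. Then $\mathbb K$ embeds in the field of formal Hahn series $\sum_Qr_Qe^Q$ with coefficients in $\mathbb R(y)$. Termwise differentiation is a derivation of that field, and by the quotient rule it extends differentiation on $\mathbb K$. So an antiderivative would give a rational function $r$ with $r'+Q'r=c\ne0$ and $\deg Q'=1$. A pole of $r$ would produce a pole on the left. A nonzero polynomial $r$ would produce degree at least one. Both are impossible.

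For a word $w$ in the letters, define iterated integrals by $I_\emptyset=1$ and $I_{ew}(y)=\int_0^ye(t)I_w(t)\,dt$.

*The functions $I_w$ are linearly independent over $\mathbb K$.* We use the standard argument for iterated integrals (see Deneufchâtel et al., 2011). Suppose that $\sum_wr_wI_w=0$ is a nontrivial relation. Choose one whose maximal word length $n$ is smallest, and then one with the fewest words of length $n$. Clearly $n\ge1$. Normalize $r_{w_0}=1$ for a word $w_0=e_0w_1$ of length $n$. Differentiation gives

$$\sum_w\Big(r_w'+\sum_ee\,r_{ew}\Big)I_w=0 .$$

This relation has fewer words of length $n$, so all its coefficients vanish. Thus $r_w$ is constant whenever $|w|=n$, and $r_{w_1}'=-\sum_er_{ew_1}e$. The right side is a nontrivial real combination of letters, which is a contradiction.

Now take a solution $Y$. By (2) and (3),

$$(e^{q_\alpha/2}Y_\alpha)'=\sum_{\alpha\to\beta}s_{\alpha\beta}'e^{-s_{\alpha\beta}^2/2}\,(e^{q_\beta/2}Y_\beta).$$

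Each factor $s'e^{-s^2/2}$ is zero or a multiple of a letter. Downward induction on $|J|$ gives $e^{q_\alpha/2}Y_\alpha=\sum_wt_{\alpha,w}I_w$ with real constants $t_{\alpha,w}$. If $G\equiv0$, independence gives

$$\sum_At_{A,w}\,h_Ae^{-h_A^2/2}=0\qquad\text{for every }w .$$

An affine function $h$ with positive slope is determined by $h^2-h(0)^2$. So the functions $he^{-h^2/2}$ for distinct $h$ are linearly independent. It follows that $\sum_{A:h_A=h}t_{A,w}=0$ for all $h$ and $w$. Hence $\sum_{A:h_A=h}Y_A\equiv0$ for each $h$, and $p\equiv0$. ∎

The next lemma is a simple multiplicity estimate of the kind used by Shidlovskii (1989).

**Lemma B.2 (Order of vanishing).** *If $G^{(l)}(0)=0$ for all $0\le l\le L$, then $G\equiv0$.*

*Proof.* Write the system as $Y'=\mathbf A(y)Y$, with $G=\mathbf r_0(y)Y$. Then $G^{(l)}=\mathbf r_lY$, where $\mathbf r_{l+1}=\mathbf r_l'+\mathbf r_l\mathbf A$. The entries of $\mathbf r_l$ are polynomials of degree at most $l+1$.

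Suppose $G\not\equiv0$. Extend it to a basis $G_1=G,G_2,\dots,G_m$ of the image of the solution space under $\mathbf r_0$, so that $m\le N$. Choose a fundamental matrix $\Phi$ with $\mathbf r_0\Phi=(G_1,\dots,G_m,0,\dots,0)$. Let $\mathbf W$ be the Wronskian matrix of $G_1,\dots,G_m$. Its determinant is not identically zero, since these functions are analytic and linearly independent.

The matrix with rows $\mathbf r_0,\dots,\mathbf r_{m-1}$ equals $\mathbf W\Psi$, where $\Psi$ consists of the first $m$ rows of $\Phi^{-1}$. Some $m\times m$ minor of $\Psi$ is nonzero at $0$. The corresponding minor of $\mathbf W\Psi$ is a nonzero polynomial of degree at most $m(m+1)/2$. So $\det\mathbf W$ vanishes at $0$ to order at most $m(m+1)/2$.

The first column of $\mathbf W$ vanishes to order at least $\operatorname{ord}_0G-(m-1)$. Therefore $\operatorname{ord}_0G\le m(m+1)/2+m-1\le L$, contrary to the hypothesis. ∎

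We need the following form of quantifier elimination (Basu, Pollack and Roy, 2006, Theorem 14.16). Suppose that a set of reals $t$ is defined by "$\exists\omega\in\mathbb R^m$" followed by a Boolean combination of sign conditions on integer polynomials in $(\omega,t)$. If these have degree at most $D$ and bit size at most $b$, then the set has a quantifier-free description by integer polynomials in $t$ of bit size at most $bD^{O(m)}$.

**Lemma B.3 (No approximate cancellation).** *There is $\Gamma=2^{O(S^3)}$ with the following property. Let $R\ge2$ be an integer. Consider a system on $\mathcal F$ obtained from a network as in Step 2. Suppose that $q_\alpha(0)\le R^2$ and $k_\alpha\le R^2$ on $\mathcal F$, and that $D_A\le1$ at its roots. Then every solution satisfies*

$$p(0)^2\le R^\Gamma\sum_{l=0}^LG^{(l)}(0)^2+R^{-2}\|Y(0)\|^2 .$$

*Proof.* Fix $\mathcal F$ and $R$. Let $\omega$ list the weights, the biases and $\eta$. Since $r\le S$, it has $O(S^2)$ coordinates. The entries of $\mu_\alpha$ and $\Sigma_\alpha$ are integer polynomials in $\omega$, and $\Sigma_\alpha$ is always a Gram matrix.

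Let $\Omega$ be the set of all $\omega$ for which $D_\alpha>0$ on $\mathcal F$ and the three stated bounds hold. The formulas of Step 2 assign a system on $\mathcal F$ to each $\omega\in\Omega$. Let $\mathcal B$ be the set of $t\ge0$ for which some $\omega\in\Omega$ has a solution with

$$p(0)^2>t\sum_{l=0}^LG^{(l)}(0)^2+R^{-2}\|Y(0)\|^2 .\tag{7}$$

*The set $\mathcal B$ is bounded.* Otherwise, take instances of (7) with $t\to\infty$ and $\|Y(0)\|=1$. By (2), the coefficients of all $h_A$, $s_{\alpha\beta}$ and $q_\alpha$ are bounded, and $h_A'\ge1$. A subsequence therefore converges to a system and an initial value. The numbers $p(0)$ and $G^{(l)}(0)$ are polynomials in these data. So the limit has $G^{(l)}(0)=0$ for $l\le L$ and $p(0)^2\ge R^{-2}$. This contradicts Lemmas B.2 and B.1.

*The set $\mathcal B$ has a small description.* We remove the square roots by passing to $Z_\alpha=Y_\alpha/\sqrt{D_\alpha}$. In these variables the diagonal coefficient of (3) is still $-q_\alpha'/2$. The off-diagonal coefficient is $s_{\alpha\beta}'\sqrt{D_\beta/D_\alpha}$, which is the slope of a conditional mean. Both are integer polynomials in $(\omega,y)$ divided by $D_\alpha$. Moreover, $G=\sum_A(y-c_A)Z_A$ and $p=\sum_AZ_A$.

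Let $M$ be the matrix that sends $Z(0)$ to $(G^{(l)}(0))_{l\le L}$. Let $v$ be the indicator vector of the roots, and put

$$H=tM^\top M+R^{-2}\operatorname{diag}(D_\alpha).$$

A solution satisfying (7) exists exactly when $H-vv^\top$ is not positive semidefinite. Since $H$ is positive definite, this is equivalent to $\det(H-vv^\top)<0$.

Call an integer polynomial *small* if its degree and the logarithm of the sum of its absolute coefficients are $2^{O(S)}$. The entries of $\mu_\alpha$ and $\Sigma_\alpha$ are small. So is $\Delta=\prod_{\alpha\in\mathcal F}D_\alpha$. By the recursion for $\mathbf r_l$ in the $Z$ variables, the entries of $\Delta^LM$ are also small. Therefore

$$\det\big(R^2\Delta^{2L}(H-vv^\top)\big)$$

is an integer polynomial in $(\omega,t)$ of degree $2^{O(S)}$ and bit size $2^{O(S)}\log R$. The same bounds hold for the conditions defining $\Omega$, after writing $k_\alpha^2\le R^4$ and clearing the positive denominators $D_\alpha$.

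Quantifier elimination now describes $\mathcal B$ by integer polynomials in $t$ of bit size $2^{O(S^3)}\log R$. If $\mathcal B$ is nonempty, its supremum is a finite boundary point, and hence a root of a nonzero polynomial in this description. Cauchy's root bound gives $\sup\mathcal B<R^\Gamma$ with $\Gamma=2^{O(S^3)}$. In either case $R^\Gamma\notin\mathcal B$, which is the claim. ∎

## Appendix C. Proof of Theorem 3.1

Let $H_l$ be the orthonormal Hermite polynomials, so that $H_l\varphi=(-1)^l\varphi^{(l)}/\sqrt{l!}$. The hard networks are $f_v(x)=\phi(\langle v,x\rangle)$ for unit vectors $v$, where

$$\phi(t)=\sum_j(\vartheta-|t-t_j|)_+$$

is a sum of non-overlapping tents. The function $\phi$ is $1$-Lipschitz. For $t\sim\mathcal N(0,1)$ and $y=\phi(t)$, put $\lambda_l^2=\mathbb E\big[(\mathbb E[H_l(t)\mid y])^2\big]$.

A label $y\in(0,\vartheta)$ has preimages $t_j\pm s$, where $s=\vartheta-y$. Hence

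$$\mathbb E[H_l(t)\mid y]=\frac{\sum_{j,\pm}(H_l\varphi)(t_j\pm s)}{\sum_{j,\pm}\varphi(t_j\pm s)} .\tag{8}$$

The denominator is the density of $y$. In both constructions below it is at least $\varphi(1)$.

**Part (a).** Put $m=2k+10$ and $M=2m$. We first find distinct centers with

$$\sum_j\varphi^{(l)}(t_j)=0\qquad(1\le l\le M).\tag{9}$$

Start from $t_j=j/n$ for $|j|\le n^2$, where $n>M$. By Lemma C.2, the vector of left sides in (9) has norm at most $2^{\mathrm{poly}(M)}e^{-cn^2}$.

The monic Hermite polynomials of degrees $2,\dots,M+1$ have integer coefficients and are linearly independent on $\{0,\dots,M+1\}$. So at some $M$ of these points their evaluation matrix has a nonzero integer determinant. These points are among the centers. The Jacobian of (9) with respect to them has an inverse of norm at most $2^{\mathrm{poly}(M)}$, and the second derivatives obey the same bound. For a suitable $n=\mathrm{poly}(M)$, the quantitative inverse function theorem solves (9) by moving these $M$ centers by less than $1/(4n)$.

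The resulting network has one hidden layer and $3(2n^2+1)\le(2k)^C$ neurons. Take $\vartheta=\sqrt\varepsilon$. By (9) and Taylor's theorem, the numerator of (8) is $O_k(\vartheta^m)$ for $1\le l\le m$. For small $\varepsilon$, the atom at $y=0$ has mass at least $1/2$, and

$$\mathbb E[H_l\mathbf 1_{y=0}]=-\mathbb E[H_l\mathbf 1_{y>0}]=O_k(\vartheta^m).$$

Thus $\lambda_l^2=O_k(\varepsilon^m)$. Also $\operatorname{Var}y\ge\Pr(y=0)\,\mathbb Ey^2\ge c\vartheta^3\ge2\varepsilon^2$. For $d\ge1/\varepsilon$, Lemma C.1 applies with $\Delta=O_k(\varepsilon^{k+5})$, which proves (a).

**Part (b).** Take $t_j=j/n$ for $|j|\le n^2$, and $\vartheta=1/(2n)$. Then $\phi$ is a sawtooth with $2n^2+1$ teeth. It is computed with $O(\log n)$ neurons by clipping $t$ to the support of $\phi$ and applying a rescaled iterate of the tent map (Telgarsky, 2016).

Let $m=\lfloor n^2/10\rfloor$ and $1\le l\le m$. By Lemma C.2, the right side of (8) is at most $e^{-cn^2}$ in magnitude. By Jensen's inequality and hypercontractivity, the atom at zero contributes to $\lambda_l^2$ at most

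$$\mathbb E[H_l^2\mathbf 1_{|t|>n}]\le3^l\Pr(|t|>n)^{1/2}\le e^{-cn^2}.$$

The atom has negligible mass and the density of $y$ is $O(n)$, so $\operatorname{Var}y\ge c/n^2$. Choose $n=\lfloor c'/\varepsilon\rfloor$ for a small constant $c'$. Then $\operatorname{Var}y\ge2\varepsilon^2$ and $d\ge n^2$. Lemma C.1 applies with $\Delta\le e^{-cn^2}$, which proves (b). ∎

### C.1 Auxiliary Lemmas

**Lemma C.1.** *Let $\phi$ take values in $[0,1]$, and suppose that $\operatorname{Var}y\ge2\varepsilon^2$ and $d\ge7$. For an integer $m\ge1$, put*

$$\Delta=\sum_{l=1}^m\lambda_l^2+3(2m/d)^{m/2}.$$

*If $\Delta\le\varepsilon^4/3$, then every SQ learner for the family $\{f_v\}$ has $q/\gamma^2\ge1/(3\Delta)$.*

*Proof.* Let $P_v$ be the law of $(x,f_v(x))$, and let $P_0$ be the product of its marginals. We claim that for uniformly random $v$ and every $F$ with $|F|\le1$,

$$\mathbb E_v(P_vF-P_0F)^2\le\Delta .\tag{10}$$

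For $0<r<1$, replace $x$ by $rx+\sqrt{1-r^2}\,x'$ with an independent Gaussian $x'$, keeping the label. By Mehler's formula, the new law has density

$$W_v(x,y)=\sum_{l\ge0}r^l\,\mathbb E[H_l(t)\mid y]\,H_l(\langle v,x\rangle)$$

in $L_2(P_0)$. Hence $\langle W_u-1,W_v-1\rangle=\sum_{l\ge1}r^{2l}\lambda_l^2\langle u,v\rangle^l$. Write $\omega=\langle u,v\rangle$ for a fixed unit vector $u$. The Schur test for this Gram kernel, together with $\lambda_l\le1$, gives

$$\mathbb E_v\langle F,W_v-1\rangle^2\le\sum_{l=1}^m\lambda_l^2+\mathbb E\frac{|\omega|^m}{1-|\omega|}.$$

We have $\mathbb E\omega^{2m}\le(2m/d)^m$ and

$$\mathbb E(1-|\omega|)^{-2}\le4\,\mathbb E(1-\omega^2)^{-2}=\frac{4(d-2)(d-4)}{(d-3)(d-5)}\le9 .$$

So the bound is at most $\Delta$ by Cauchy–Schwarz. Letting $r\to1$ proves (10) for continuous $F$. Approximation in $L_1(P_0+\mathbb E_vP_v)$ extends it to all $F$.

Fix the learner's coins, and answer each query by $P_0F$. By (10), all these answers are valid except with probability $q\Delta/\gamma^2$ over $v$. The resulting output does not depend on $v$, and we may clip it to $[0,1]$. Its squared loss under $P_0$ is at least $\operatorname{Var}y\ge2\varepsilon^2$. By (10), its loss under $P_v$ is at most $\varepsilon^2$ with probability at most $\Delta/\varepsilon^4\le1/3$. Averaging over the coins gives $2/3\le q\Delta/\gamma^2+1/3$. ∎

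**Lemma C.2.** *For all large $n$, all $1\le l\le n^2$ and all $|s|\le1/n$,*

$$\Big|\sum_{|j|\le n^2}(H_l\varphi)(j/n+s)\Big|\le e^{-cn^2}.$$

*Proof.* The Fourier transform of $H_l\varphi$ has modulus $|\xi|^le^{-\xi^2/2}/\sqrt{l!}\le2^{l/2}e^{-\xi^2/4}$, and it vanishes at zero. By Poisson summation, the sum over all integers $j$ has magnitude at most $n2^{l/2}\sum_{i\ne0}e^{-\pi^2i^2n^2}$.

Cramér's inequality for Hermite functions gives $|H_l(t)\varphi(t)|\le e^{-t^2/4}$. So the terms with $|j|>n^2$ contribute $O(ne^{-n^2/4})$. Adding the two bounds proves the lemma. ∎
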